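# Exponential instability of conservative total-pressure discretizations of Biot's equations on changing meshes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A backward Euler step for the four-field, total-pressure form of Biot's equations is stable uniformly in the product $\tau K$ of time step and conductivity. We show that this uniformity can be lost over many steps when the mesh changes. The result concerns two-dimensional schemes with discontinuous total pressure, of any degree, on polygons with a drained and traction-free boundary part. It holds for all constant material parameters with positive Lamé and Biot–Willis coefficients. Alternating between a uniformly refined mesh of size $H$ and a refinement with boundedly many new triangles produces a growing mode whenever $\tau K\le\theta_0H^2$. For small fixed $\tau K/H^2$, a smooth source then generates pressures larger than $\exp(\epsilon/H^2)$ along a sequence $H\to0$. Conversely, $\tau K\ge\theta_1H^2$ implies stability on arbitrary shape-regular mesh sequences if the elasticity problem is $H^2$-regular, or if the Darcy problem is $H^2$-regular and the pressure degree is at least one.

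## 1. Introduction

Consolidation produces pressure layers that form and fade in time, so it is useful to know whether a robust discretization remains reliable when its mesh is refined and coarsened between steps. We study this question for Biot's equations without body force,

$$
\begin{aligned}
-\nabla\cdot\big(2\mu\varepsilon(\mathbf u)+(\lambda\nabla\cdot\mathbf u-\alpha p)\mathbf I\big)&=\mathbf 0,\\
K^{-1}\mathbf q+\nabla p&=\mathbf 0,\\
\partial_t(cp+\alpha\nabla\cdot\mathbf u)+\nabla\cdot\mathbf q&=f .
\end{aligned}\tag{1.1}
$$

The unknowns are the displacement $\mathbf u$, the flux $\mathbf q$ and the fluid pressure $p$, and $\varepsilon$ is the symmetric gradient. The Lamé parameters $\mu,\lambda$, the Biot–Willis coefficient $\alpha$ and the conductivity $K$ are positive constants. The storage coefficient $c\ge0$ is also constant.

The total pressure $p_T=\lambda\nabla\cdot\mathbf u-\alpha p$ was introduced as an unknown in [16, 20] and combined with a conservative flux in [15]. Boon, Kuchta, Mardal and Ruiz-Baier [5] proved that one time step of the resulting four-field scheme is stable uniformly as $\tau K\to0$, and derived preconditioners from this estimate. Other robust one-step estimates are given in [11, 12]. Kreuzer and Zanotti [14] obtained robust stability over a whole time interval for a related formulation with fixed spaces. Error estimators for adaptive computations are also available (see, e.g., [9, 10, 17]).

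In the formulation of [5], the past enters a step only through one $L^2$ function, the fluid content formed from the two old pressures. The one-step estimate therefore applies unchanged when each step has its own mesh. Iterating it gives a factor $C^n$ after $n$ steps, and we ask whether this can be improved. Changing meshes are not discussed in [5], so none of its statements is contradicted here. Our results are as follows.

- **Exponential growth occurs.** Consider the two-dimensional elements of [5] with discontinuous total pressure. Each sufficiently fine uniform refinement of any initial mesh has a local refinement such that alternating between the two is unstable for all $\tau K\le\theta_0H^2$ (Theorem 4.2 and Corollary 4.3).
- **The scale $H^2$ is sharp under regularity assumptions.** Stability holds for $\tau K\ge\theta_1H^2$ in the two cases stated in the abstract (Theorem 5.1). These include the square used in the experiments of [5], for every pressure degree $s\ge1$. For $s=0$ on that square a gap remains.
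- **Fixing the displacement mesh does not help.** Fixing both the displacement and the total pressure spaces restores unconditional stability (Remark 4.4 and Proposition 5.3).

Mesh changes are known to affect accuracy. Dupont [8] showed that they can destroy convergence for the heat equation, and Besier and Wollner [3] found pressure perturbations of order $\tau^{-1}$ in incompressible flow. For mixed parabolic methods, see [7]. In those problems, backward Euler with $L^2$ transfer dissipates the energy on every mesh sequence. The same is true of (1.1) when $\alpha=0<c$. We are not aware of an earlier example in which the fully implicit method for Biot's equations grows exponentially.

The mechanism is a sign reversal, akin to the Mandel–Cryer effect [6]. Fluid stored in an obtuse sector at a traction-free boundary creates a *negative* logarithmic pressure singularity at the tip. A refined mesh draws fluid in there. Coarsening spreads that fluid over the sector, which strengthens the suction in the next cycle.

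The scheme is stated next. Section 2 reduces it to a recurrence and gives a spectral criterion, and Section 3 determines the pressure near a boundary vertex. The instability is proved in Section 4 and the stability results in Section 5.

### 1.1. Problem formulation

Let $\Omega\subset\mathbb R^2$ be a bounded, connected Lipschitz polygon. Its boundary is divided into $\Gamma^u$ and $\Gamma^\sigma$, both nonempty finite unions of segments. Displacement and normal flux vanish on $\Gamma^u$. Total traction and fluid pressure vanish on $\Gamma^\sigma$. All meshes are conforming, shape-regular triangulations that resolve this partition.

Fix $s\ge0$. On a mesh $\mathcal T_h$ we use the following spaces from [5, Section 5.3]:

- $\mathbf U_h$, the continuous vector fields of piecewise degree $s+2$ that vanish on $\Gamma^u$;
- $\mathbf W_h$, the space $\mathbb{RT}_s$ or $\mathbb{BDM}_{s+1}$ with zero normal trace on $\Gamma^u$;
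- $Q_h$, the discontinuous functions of piecewise degree $s$, with $L^2$ projection $\Pi_h$.

A subscript $n$ refers to the mesh of step $n$. Starting from $m^0=0$, we seek $(\mathbf u^n,\mathbf q^n,p_T^n,p^n)\in\mathbf U_n\times\mathbf W_n\times Q_n\times Q_n$ such that, for all test functions in the same spaces,

$$2\mu(\varepsilon(\mathbf u^n),\varepsilon(\mathbf v))+(p_T^n,\nabla\cdot\mathbf v)=0,\qquad
(\lambda\nabla\cdot\mathbf u^n-p_T^n-\alpha p^n,q_T)=0,\tag{1.2}$$

$$K^{-1}(\mathbf q^n,\boldsymbol\zeta)=(p^n,\nabla\cdot\boldsymbol\zeta),\qquad
(m^n-m^{n-1},q)+\tau(\nabla\cdot\mathbf q^n,q)=\tau(f^n,q).\tag{1.3}$$

Here the fluid content is

$$m^n=(c+\alpha^2/\lambda)\,p^n+(\alpha/\lambda)\,p_T^n.\tag{1.4}$$

The term $(m^{n-1},q)$ is integrated exactly, so mass is conserved on each triangle of the new mesh.

We write $\|\cdot\|$ for the $L^2(\Omega)$ norm and its operator norm, and $\|\cdot\|_{j,O}$ for the $H^j(O)$ norm. Constants hidden in $\lesssim$, $\eqsim$ and $O(\cdot)$ may depend on the domain and its boundary partition, the initial mesh, shape regularity, $s$, and $\mu,\lambda,\alpha,c$. They do not depend on $\tau$, $K$, $n$ or the refinement parameters.

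## 2. Abstract analysis of the time stepping

For $p\in L^2(\Omega)$, solve (1.2) in $\mathbf U_h\times Q_h$ and let $S_hp$ be the content (1.4). For two pressures $p,p'$, the equations (1.2) give

$$(S_hp,p')=c(p,p')+2\mu(\varepsilon(\mathbf u),\varepsilon(\mathbf u'))+\lambda^{-1}(p_T+\alpha p,\;p_T'+\alpha p').\tag{2.1}$$

The pair $\mathbf U_h\times Q_h$ satisfies the Stokes inf-sup condition [4], so $\|p_T\|\lesssim\|\varepsilon(\mathbf u)\|$. Hence $S_h$ is self-adjoint, maps $Q_h$ onto itself, and satisfies

$$(S_hp,p)\eqsim\|p\|^2,\qquad \|\nabla\mathbf u\|+\|p_T\|\lesssim\|p\|.\tag{2.2}$$

Define $\nabla_h:Q_h\to\mathbf W_h$ by $(\nabla_hq,\boldsymbol\zeta)=-(q,\nabla\cdot\boldsymbol\zeta)$, and put $L_h=-\nabla\cdot\nabla_h$. The scheme becomes

$$m^n=R_n(m^{n-1}+\tau f^n),\qquad R_h=(I+\tau KL_hS_h^{-1})^{-1}\Pi_h.\tag{2.3}$$

Testing with $p^n$ shows that $\|R_h\|\lesssim1$. The projection in $R_h$ is nonexpansive in $L^2$, whereas the resolvent is nonexpansive in the norm generated by $S_h^{-1}$. To exploit this difference we use a criterion whose constants do not depend on the dimension.

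**Lemma 2.1.** *Let $Q$ be a finite-dimensional real Hilbert space, and let $U,V:Q\to\mathbb R^2$ satisfy $\|U\|,\|V\|\le M$ and $\det(UV^*)\le-1/M$. There are $x_0,\epsilon_0>0$, depending only on $M$, such that $V^*U+Z$ has a real eigenvalue below $-x_0$ whenever $\|Z\|\le\epsilon_0$.*

*Proof.* Choose $x_0>0$ so small that $\det(x_0I+UV^*)\le-1/(2M)$. For $\|Z\|\le x_0/2$ and $x\ge x_0$, set
$$d(x)=\det\big(I+U(xI+Z)^{-1}V^*\big).$$
Then $x_0^2d(x_0)$ differs from $\det(x_0I+UV^*)$ by at most $C(M)\|Z\|$, so it is negative for small $\epsilon_0$. Since $d(x)\to1$ as $x\to\infty$, there is a zero $x>x_0$. Let $v\neq0$ be a corresponding null vector and put $m=(xI+Z)^{-1}V^*v$. Then $Um=-v\neq0$ and $(V^*U+Z)m=-xm$. ∎

## 3. The undrained pressure near a boundary vertex

Let $\widehat{\mathcal T}$ be an initial mesh and $z$ the midpoint of one of its edges on $\Gamma^\sigma$. Let $\mathcal T_H$, of mesh size $H$, be obtained by repeatedly dividing every triangle into four congruent ones. Exactly three triangles $T_1,T_2,T_3$ meet at $z$, and their union $D$ has a shape independent of $H$.

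Their angles at $z$ are the three angles of an initial triangle. At least one of the two adjacent to the boundary is therefore acute. After a rigid motion and possibly a reflection, $z=0$ and $T_i$ occupies the polar angles $\varphi_{i-1}<\varphi<\varphi_i$, with

$$0=\varphi_0<\varphi_1<\varphi_2<\varphi_3=\pi,\qquad \sin2\varphi_2<0.\tag{3.1}$$

Let $B_\ell$ be the disc of radius $\ell$ about $0$ and $B_\ell^+$ its upper half. Dilate $\Omega$ by $H_*/H$, with $H_*$ fixed so that $B_4^+\subset D$. For $H$ below some $H_0$ we then have $\Omega\cap B_4=B_4^+$. The dilation preserves (2.2) and replaces $\tau K$ in (2.3) by

$$\hat\tau=H_*^2\,\tau K/H^2 .$$

Lemmas 3.1, 3.2 and 4.1 and the proof of Theorem 4.2 use these coordinates, in which $D$ is fixed.

Given a content $m$, we can eliminate $p=(\lambda m-\alpha p_T)/(c\lambda+\alpha^2)$. The equations (1.2) become the undrained problem

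$$\mathcal U\big((\mathbf u,p_T),(\mathbf v,q)\big):=2\mu(\varepsilon(\mathbf u),\varepsilon(\mathbf v))+(p_T,\nabla\cdot\mathbf v)+(\nabla\cdot\mathbf u-\kappa_0p_T,q)=\kappa_1(m,q),\tag{3.2}$$

where $\kappa_0=c/(c\lambda+\alpha^2)$ and $\kappa_1=\alpha/(c\lambda+\alpha^2)$. We also use $\mathcal U$ on $D$, with the space
$$X=\{(\mathbf v,q)\in H^1(D)^2\times L^2(D):\ \mathbf v=0\text{ on }\partial D\cap\{x_2>0\}\}.$$
The norm of $H^1(D)^2\times L^2(D)$ is denoted by $\|\cdot\|_X$.

### 3.1. A singular solution

Set
$$c_0=c+\frac{\alpha^2}{\lambda+2\mu},\qquad c_1=c+\frac{\alpha^2}{\lambda+\mu},\qquad A=\frac1{c_0}-\frac1{c_1}>0 .$$
For $m\in Q_H$, let $m_i$ be the value of $m|_{T_i}$ at $0$. On $D$, write $m=\sum_{j=0}^sr^jM_j(\varphi)$ in polar coordinates, so that $M_0=m_i$ on the $i$th sector. Define

$$g=a\log r+b\varphi,\qquad a=\frac2\pi\int_0^\pi M_0\cos2\varphi\,d\varphi,\qquad b=-\frac2\pi\int_0^\pi M_0\sin2\varphi\,d\varphi .$$

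In particular,

$$\pi\,a(m)=(m_2-m_3)\sin2\varphi_2-(m_2-m_1)\sin2\varphi_1.\tag{3.3}$$

**Lemma 3.1.** *Let $m\in Q_H$ with $\|m\|=1$. There are $\tilde m$ and $x_*=(\mathbf u_*,p_{T*})$, with $\|\tilde m\|_{1,D}+\|x_*\|_X\lesssim1$, such that*
$$\mathcal U(x_*,(\mathbf v,q))=\kappa_1(m-\tilde m,q)\qquad\forall(\mathbf v,q)\in X.$$
*The field $\mathbf u_*$ is continuous, and $|\nabla^2\mathbf u_*|+|\nabla p_{T*}|\lesssim1/r$ on each $T_i$. The associated fluid pressure is $p_*=(m-\tilde m)/c_0-Ag$.*

*Proof.* We use the classical representation of plane elasticity by an Airy function and a holomorphic potential [18]. Put
$$F_0=M_0-b\varphi+2a\sin^2\varphi .$$
The choice of $a$ and $b$ makes $F_0$ orthogonal to $\cos2\varphi$ and $\sin2\varphi$ in $L^2(0,\pi)$. For $j\ge1$, let $N_j$ be the orthogonal projection of $M_j$ onto the span of $\cos(j+2)\varphi$ and $\sin(j+2)\varphi$, and put $F_j=M_j-N_j$. The function $\tilde m=\sum_{j\ge1}r^jN_j$ is Lipschitz on $D$. The $C^1$ functions

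$$\psi_j(\varphi)=\frac1{j+2}\int_0^\varphi\sin\big((j+2)(\varphi-\xi)\big)F_j(\xi)\,d\xi$$

solve $\psi_j''+(j+2)^2\psi_j=F_j$. By orthogonality, $\psi_j=\psi_j'=0$ at both $0$ and $\pi$.

On the upper half-plane define
$$\Psi=-\tfrac a2\,x_2^2\log r+\sum_{j=0}^sr^{j+2}\psi_j(\varphi).$$
Since $\Delta(x_2^2\log r)=2\log r+4\sin^2\varphi$, we have $\Delta\Psi=m-\tilde m-g$ on $D$. Both $\Psi$ and $\nabla\Psi$ vanish on $x_2=0$, so the extension of $\Psi$ by zero belongs to $H^2_{\rm loc}(\mathbb R^2)$.

Let $\mathbf g$ consist of the real and imaginary parts of $(a-ib)(\mathsf z\log\mathsf z-\mathsf z)$, where $\mathsf z=x_1+ix_2$. The Cauchy–Riemann equations give $\varepsilon(\mathbf g)=g\mathbf I$. Set

$$\mathbf u_*=\frac{\alpha\nabla\Psi}{(\lambda+2\mu)c_0}+\frac{\alpha\,\mathbf g}{2(\lambda+\mu)c_1},\qquad p_*=\frac{\Delta\Psi}{c_0}+\frac g{c_1},\qquad p_{T*}=\lambda\nabla\cdot\mathbf u_*-\alpha p_* .$$

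Substitution yields

$$cp_*+\alpha\nabla\cdot\mathbf u_*=m-\tilde m,\qquad
2\mu\varepsilon(\mathbf u_*)+p_{T*}\mathbf I=\frac{2\mu\alpha}{(\lambda+2\mu)c_0}\big(\nabla^2\Psi-\Delta\Psi\,\mathbf I\big).$$

The last tensor, extended by zero, is divergence free in $\mathbb R^2$. Together with the first identity, this gives the weak equation. The bounds follow from the explicit formulas. ∎

### 3.2. The discrete pressure

The discrete pressure has the same singular part, however coarse the mesh is outside $D$. The proof adapts the local error analysis of Nitsche and Schatz [19] (see [2] for the Stokes problem).

**Lemma 3.2.** *Let $\mathcal T_h$ refine $\mathcal T_H$, with diameters at most $k$ in $D$. If $k$ is below a constant independent of $H$, then every $m\in Q_H$ with $\|m\|=1$ satisfies*

$$S_h^{-1}m=m/c_0-Ag+w+w'\quad\text{on }B_2^+,\qquad \|w\|_{1,B_2^+}\lesssim1,\quad\|w'\|_{0,B_2^+}\lesssim k^{9/10}.$$

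*Proof.* Let $X_h\subset X$ be the finite element subspace. The form $\mathcal U$ is uniformly stable on $X_h$ by Korn's inequality, the Stokes inf-sup condition and $\kappa_0\ge0$. Write $\mathcal G_h\mathcal F\in X_h$ for the Galerkin solution with datum $\mathcal F$. We use data of the form
$$\mathcal F(\mathbf v,q)=(\mathbf f,\mathbf v)+(\mathbf F,\nabla\mathbf v)+(\phi,q),$$
and let $|\mathcal F|$ be the infimum of $\|\mathbf f\|_{0,D}+\|\mathbf F\|_{1,D}+\|\phi\|_{1,D}$ over such representations.

Fix $\eta\in C_c^\infty(B_3)$ with $\eta=1$ on $B_2$. Elementwise interpolation and inverse estimates give, for every finite element pair $y_h$,

$$\operatorname{dist}_X(\eta y_h,X_h)\lesssim k\|y_h\|_X.\tag{3.4}$$

*Localization.* Suppose that $e=(\mathbf e,e_T)\in H^1(D)^2\times L^2(D)$ satisfies $\mathcal U(e,y_h)=(\phi,q_h)$ for all $y_h=(\mathbf v_h,q_h)\in X_h$. Put $E=\|e\|_X+\|\phi\|_{1,D}$ and define, for $y=(\mathbf v,q)$,

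$$
\begin{aligned}
\mathcal F_e(y)&=\mathcal U(\eta e,y)-\mathcal U(e,\eta y)+(\eta\phi,q)\\
&=2\mu(\mathbf e\otimes\nabla\eta,\varepsilon(\mathbf v))-\big((2\mu\varepsilon(\mathbf e)+e_T\mathbf I)\nabla\eta,\mathbf v\big)+(\mathbf e\cdot\nabla\eta+\eta\phi,q).
\end{aligned}
$$

The residual $\mathcal U(\eta e,y_h)-\mathcal F_e(y_h)$ equals $\mathcal U(e,\eta y_h)-(\phi,\eta q_h)$. It is unchanged when an element of $X_h$ is subtracted from $\eta y_h$, so it is $O(kE\|y_h\|_X)$ by (3.4). Discrete stability gives

$$|\mathcal F_e|\lesssim E,\qquad\|\eta e-\mathcal G_h\mathcal F_e\|_X\lesssim\operatorname{dist}_X(\eta e,X_h)+kE.\tag{3.5}$$

*Regular data.* For $y=(\mathbf v,q)$ introduce the sum-space seminorm
$$\mathcal N(y)=\inf_{w\in H^1(B_2^+)}\big(\|w\|_{1,B_2^+}+k^{-1}\|q-w\|_{0,B_2^+}\big).$$
The number $C_h=\sup_{|\mathcal F|\le1}\mathcal N(\mathcal G_h\mathcal F)$ is finite. We claim that $C_h\lesssim1$ for small $k$.

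Let $|\mathcal F|\le1$, let $x\in X$ be the exact solution, and put $e=x-\mathcal G_h\mathcal F$. These data form a relatively compact subset of $X'$. Hence $\|e\|_X\le\epsilon(k)$, where $\epsilon(k)\to0$ uniformly in $\mathcal F$ and in the mesh.

The support of $\eta$ meets $\partial D$ only in its straight traction part. Local regularity for the Lamé system ($\kappa_0>0$) or the Stokes system ($\kappa_0=0$) therefore gives $\|\eta x\|_{H^2\times H^1}\lesssim1$ [1]. With (3.4), this implies $\operatorname{dist}_X(\eta e,X_h)\lesssim k$. On $B_2^+$ we have $\mathcal G_h\mathcal F=\eta x-\eta e$, so (3.5) with $\phi=0$ yields
$$\mathcal N(\mathcal G_h\mathcal F)\le C+\mathcal N(\mathcal G_h\mathcal F_e)\le C+C\epsilon(k)C_h .$$
Taking the supremum and absorbing the last term proves the claim.

*Singular data.* Let $x_h$ solve (3.2) in $\mathbf U_h\times Q_h$ on $\Omega$. Restrict it to $D$ and subtract the mean displacement. Then $\|x_h\|_X\lesssim1$ by (2.2) and Poincaré's inequality on $D$. By Lemma 3.1, (3.5) applies to $e=x_h-x_*$ with $\phi=-\kappa_1\tilde m$ and $E\lesssim1$.

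On each $T_i$, the pair $x_*$ is bounded in $W^{2,\ell}\times W^{1,\ell}$ for $\ell=20/11$. Interpolation gives $\operatorname{dist}_X(\eta x_*,X_h)\lesssim k^{2-2/\ell}=k^{9/10}$. By (3.4), (3.5) and the claim, $e_T$ is on $B_2^+$ the sum of a function bounded in $H^1$ and a function of $L^2$ norm $O(k^{9/10})$. The lemma follows from
$$S_h^{-1}m-p_*=\frac{\lambda\tilde m-\alpha e_T}{c\lambda+\alpha^2}.\qquad∎$$

## 4. Growth in the four-field scheme

### 4.1. The refined mesh

Let $0<\delta\le e^{-2}$ and $\Lambda=\log(1/\delta)$. For $j=0,1$, choose a dyadic subsegment $\gamma_j$ of the coarse edge $\varphi=\varphi_j$ such that

$$\gamma_j\subset\{\delta\le r\le2\delta\},\qquad|\gamma_0|\eqsim\delta/\Lambda,\qquad|\gamma_1|\eqsim\delta .$$

Thus $\gamma_0$ lies on the drained boundary and $\gamma_1$ lies between $T_1$ and $T_2$. For $k$ small relative to $\delta$, set

$$h=k^{8/5},\qquad\varrho(x)=\min\big\{H_*,\ k+\operatorname{dist}(x,D),\ h+\operatorname{dist}(x,\gamma_0\cup\gamma_1)\big\}.$$

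Starting from $\mathcal T_H$, divide a triangle $T$ into four as long as its diameter exceeds $\min_T\varrho$. Since $\varrho$ is 1-Lipschitz, each final triangle has diameter comparable to $\varrho$ on it. Neighbors therefore differ by boundedly many generations. In each triangle with hanging nodes, join the barycenter to all nodes on its boundary.

The resulting mesh $\mathcal T_h$ is conforming, and its shape regularity depends only on $\widehat{\mathcal T}$. It resolves $\gamma_0$ and $\gamma_1$, and agrees with $\mathcal T_H$ outside a fixed neighborhood of $D$.

### 4.2. The leading fluxes

**Lemma 4.1.** *For $k\le k_0(\delta)$ there are numbers $d_0,d_1\eqsim1$ such that the maps*
$$Um=\big(d_0\,a(m),\ d_1(m_2-m_1)\big),\qquad Vq=(q_1,\ q_2-q_1)$$
*satisfy, for all $m,q\in Q_H$,*

$$\Big|\frac h\delta\,(L_hS_h^{-1}m,q)-Um\cdot Vq\Big|\lesssim\big(\Lambda^{-1/2}+\delta^{-1}k^{1/20}\big)\|m\|\,\|q\|.\tag{4.1}$$

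*Proof.* Normalize $\|m\|=\|q\|=1$ and put $p_h=S_h^{-1}m$, so that $(L_hS_h^{-1}m,q)=(\nabla_hp_h,\nabla_hq)$.

Let $\mathcal E$ be the union of the coarse edges not on $\Gamma^u$, with normals $\boldsymbol\nu$ that point outward on $\Gamma^\sigma$. Define the jump $[v]$, equal to the trace on $\Gamma^\sigma$, so that
$$-(v,\nabla\cdot\boldsymbol\zeta)=(\nabla_{\rm pw}v,\boldsymbol\zeta)-\int_{\mathcal E}[v]\,\boldsymbol\zeta\cdot\boldsymbol\nu .$$
Here $\nabla_{\rm pw}$ is the gradient on each coarse triangle. For $\boldsymbol\zeta\in\mathbf W_h$ we have the inverse estimates

$$\|\varrho^{1/2}\boldsymbol\zeta\cdot\boldsymbol\nu\|_{0,\mathcal E}+\|\varrho\,\nabla\cdot\boldsymbol\zeta\|+h^{1/3}\|\boldsymbol\zeta\|_{L^3}\lesssim\|\boldsymbol\zeta\|,\tag{4.2}$$

which also hold triangle by triangle. Moreover $\varrho\ge h$ everywhere, and $\varrho\ge k$ at distance at least $k$ from $\gamma_0\cup\gamma_1$.

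*The gradient of $p_h$.* Fix $\chi\in C_c^\infty(B_2)$ with $\chi=1$ on $B_1$. Lemma 3.2 gives
$$p_h=\bar p+\chi w'+(1-\chi)p_h,\qquad\bar p=\chi\,(m/c_0-Ag+w),$$
with $\|\nabla_{\rm pw}\bar p\|_{L^{3/2}}+\|[\bar p]\|_{L^4(\mathcal E)}\lesssim1$. Integrate by parts in the term containing $\bar p$, and apply (4.2). Since $h^{-1/3}+k^{9/10}h^{-1}\lesssim k^{1/10}h^{-1/2}$, we obtain

$$\Big|(\nabla_hp_h,\boldsymbol\zeta)+\int_{\mathcal E}[\bar p]\,\boldsymbol\zeta\cdot\boldsymbol\nu\Big|\lesssim k^{1/10}h^{-1/2}\|\boldsymbol\zeta\|+k^{-1}\|\varrho\,\nabla\cdot\boldsymbol\zeta\|_{0,\Omega\setminus B_1}.\tag{4.3}$$

In particular, $\|\nabla_hp_h\|\lesssim h^{-1/2}+k^{-1}\lesssim k^{-1}$.

*The gradient of $q$.* Define liftings $\mathcal R_j:L^2(\gamma_j)\to\mathbf W_h$ and bilinear forms $b_j$ by
$$(\mathcal R_jv,\boldsymbol\zeta)=\int_{\gamma_j}v\,\boldsymbol\zeta\cdot\boldsymbol\nu,\qquad b_j(v,v')=h(\mathcal R_jv,\mathcal R_jv').$$
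They satisfy

$$|b_j(v,v')|\lesssim\|v\|_{0,\gamma_j}\|v'\|_{0,\gamma_j},\qquad b_j(1,1)\eqsim|\gamma_j|.\tag{4.4}$$

The upper bounds follow from (4.2). For the lower bound, test with the $\mathbb{RT}_0$ field whose normal component is $1$ on $\gamma_j$ and $0$ on all other fine edges. Its squared norm is comparable to $h|\gamma_j|$.

Write $\nabla_hq=\boldsymbol\zeta'-\boldsymbol\zeta_0-\boldsymbol\zeta_1$ with $\boldsymbol\zeta_j=\mathcal R_j[q]$. Then $\|\boldsymbol\zeta_j\|\lesssim h^{-1/2}$ and
$$\|\boldsymbol\zeta'\|^2\lesssim\|\nabla_{\rm pw}q\|^2+\int_{\mathcal E\setminus(\gamma_0\cup\gamma_1)}\frac{[q]^2}{\varrho}\lesssim k^{-1}+\log(1/h)\lesssim k^{-1}.$$
The logarithm comes from the four pieces of length $k$ adjoining the ends of $\gamma_0$ and $\gamma_1$. Consequently,

$$h\,|(\nabla_hp_h,\boldsymbol\zeta')|\lesssim hk^{-3/2}=k^{1/10}.\tag{4.5}$$

*Localization of the liftings.* Put $\xi=\min\{1,k^{-1/2}\operatorname{dist}(\cdot,\gamma_j)\}$, and let $I_h$ be the canonical interpolant onto $\mathbf W_h$. The normal component of $I_h(\xi\boldsymbol\zeta_j)$ vanishes on $\gamma_j$, so this field is orthogonal to $\boldsymbol\zeta_j$. The oscillation of $\xi$ on each triangle is $O(k^{1/2})$. Hence
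$$\int_\Omega\xi|\boldsymbol\zeta_j|^2=\big(\boldsymbol\zeta_j,\ \xi\boldsymbol\zeta_j-I_h(\xi\boldsymbol\zeta_j)\big)\lesssim k^{1/2}h^{-1}.$$
Let $O_j$ be the set of points at distance at least $2k^{1/2}$ from $\gamma_j$. Since $\xi=1$ on every triangle meeting $O_j$,

$$\|\varrho^{1/2}\boldsymbol\zeta_j\cdot\boldsymbol\nu\|_{0,\mathcal E\cap O_j}+\|\varrho\,\nabla\cdot\boldsymbol\zeta_j\|_{0,O_j}\lesssim k^{1/4}h^{-1/2}.$$

Insert $\boldsymbol\zeta_j$ in (4.3) and multiply by $h$. The terms other than the integral over $\gamma_j$ are bounded as follows.

- The right-hand side is $O(k^{1/10}+k^{-3/4}h^{1/2})=O(k^{1/20})$.
- The integral over $\mathcal E\cap O_j$ contributes $O(k^{1/4})$.
- The set $\mathcal E\setminus(O_j\cup\gamma_j)$ has length $4k^{1/2}$. By the $L^4$ bound on $[\bar p]$ and (4.2), it contributes $O(k^{1/8})$.

Together with (4.5), this proves

$$h(\nabla_hp_h,\nabla_hq)=b_0([\bar p],[q])+b_1([\bar p],[q])+O(k^{1/20}).\tag{4.6}$$

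*Evaluation on the segments.* Orient $\boldsymbol\nu$ on $\gamma_1$ out of $T_2$. Neither $g$ nor $w$ jumps there, so
$$[\bar p]=(m_2-m_1)/c_0+O(\delta),\qquad[q]=q_2-q_1+O(\delta).$$
By (4.4),
$$b_1([\bar p],[q])=c_0^{-1}b_1(1,1)(m_2-m_1)(q_2-q_1)+O(\delta^2).$$

On $\gamma_0$ we have $\bar p=A\Lambda\,a(m)+w+O(1)$ and $q=q_1+O(\delta)$. For $\ell\ge2$, the trace of $w$ has $L^\ell$ norm at most $C\sqrt\ell\,\|w\|_{1,B_2^+}$. Hölder's inequality with $\ell=\log(1/|\gamma_0|)\eqsim\Lambda$ gives $\|w\|_{0,\gamma_0}\lesssim(|\gamma_0|\Lambda)^{1/2}$. Therefore
$$b_0([\bar p],[q])=A\Lambda\,b_0(1,1)\,a(m)\,q_1+O(\delta\Lambda^{-1/2}).$$

Now (4.1) follows from (4.6), with $d_0=A\Lambda\,b_0(1,1)/\delta$ and $d_1=b_1(1,1)/(c_0\delta)$. ∎

### 4.3. The growing mode

We can now state the main result, in the original coordinates.

**Theorem 4.2.** *In the setting of Section 1.1, let $s\ge0$, $\mu,\lambda,\alpha>0$ and $c\ge0$. Let $\widehat{\mathcal T}$ be any initial mesh and $z$ the midpoint of one of its edges on $\Gamma^\sigma$. For every $\omega>0$ there are $N$ and $\theta_0>0$, independent of $H$, $\tau$ and $K$, such that each uniform refinement $\mathcal T_H$ with $H\le H_0$ has a conforming refinement $\mathcal T_h$ with the following properties.*

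1. *At most $N$ triangles are new, and they lie within distance $O(H)$ of $z$. The shape regularity of $\mathcal T_h$ depends only on $\widehat{\mathcal T}$.*
2. *Whenever $0<\tau K\le\theta_0H^2$, the two-step map $\Phi=R_HR_h:Q_H\to Q_H$ has a real eigenvalue*
$$\rho\ge1+\omega\,\tau K/H^2 .$$

*Proof.* Use the dilated coordinates and the mesh of Section 4.1. Inverse estimates and (2.2) give $\|L_hS_h^{-1}\|\lesssim h^{-2}$ and $\|L_HS_H^{-1}\|\lesssim1$. For small $h$ and $\hat\tau\le h^4$, expanding the two resolvents yields
$$\Phi=I-\hat\tau\,\Pi_HL_hS_h^{-1}+O(\hat\tau)\quad\text{on }Q_H .$$
By Lemma 4.1,
$$\frac h{\delta\hat\tau}(I-\Phi)=V^*U+Z,\qquad\|Z\|\lesssim\Lambda^{-1/2}+\delta^{-1}k^{1/20}.$$

We check the hypotheses of Lemma 2.1. The maps $U$ and $V$ are uniformly bounded, and $VV^*$ is a fixed positive definite matrix. Functions $m$ in the range of $V^*$ are supported in $T_1\cup T_2$, so $m_3=0$. For these functions, (3.3) reads
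$$\pi\,a(m)=m_1\sin2\varphi_2+(m_2-m_1)(\sin2\varphi_2-\sin2\varphi_1).$$
It follows that
$$\det(UV^*)=\frac{d_0d_1}\pi\,\sin(2\varphi_2)\,\det(VV^*).$$
By (3.1), this is negative and bounded away from zero, uniformly in $H$, $\delta$ and $k$.

Choose first $\delta$ and then $k$ so small that $\|Z\|\le\epsilon_0$ and $x_0\delta H_*^2/h\ge\omega$. Lemma 2.1 gives a real eigenvalue
$$\rho\ge1+x_0\delta\hat\tau/h\ge1+\omega\tau K/H^2 .$$
Both choices are independent of $H$. This proves the first property, and the second with $\theta_0=h^4/H_*^2$. ∎

The mode can be excited from rest by a smooth source that does not depend on the mesh.

**Corollary 4.3.** *Take the meshes and the constant $\theta_0$ constructed above for $\omega=1$. Fix $K$, $t_{\rm end}>0$ and $\theta\in(0,\theta_0]$, and let $\tau K=\theta H^2$. Use $\mathcal T_h$ at odd steps and $\mathcal T_H$ at even steps, and put $n=\lfloor t_{\rm end}/(2\tau)\rfloor$. There are $\epsilon>0$ and a residual set of time-independent sources $f\in C^\infty(\overline\Omega)$ for which*
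$$\limsup_{H\to0}\ e^{-\epsilon/H^2}\|p^{2n}\|=\infty .$$

*Proof.* Let $\psi\in Q_H$ satisfy $\Phi^*\psi=\rho\psi$ and $\|\psi\|=1$. From (2.3),
$$(m^{2n},\psi)=\tau\sum_{i=0}^{n-1}\rho^i\,(f,\psi'),\qquad\psi'=(R_h^*+I)R_H^*\psi\in Q_h .$$
In the construction both resolvents are within $O(h^2)$ of the identity, so $\|\psi'\|\eqsim1$. Since $\rho\ge1+\theta$, there is $\epsilon>0$ with $\rho^{n-1}\ge e^{2\epsilon/H^2}$ for small $H$.

Multiply $\psi'$ on each fine triangle by an affine copy of a fixed nonnegative smooth bump, and call the result $f_H$. Then $(f_H,\psi')\gtrsim1$. All diameters are at least a fixed multiple of $H$, so $\|f_H\|_{C^l}\le C_lH^{-l-1}$ for every $l$.

The functionals $f\mapsto e^{-\epsilon/H^2}(m^{2n},\psi)$ are therefore not equicontinuous on the Fréchet space $C^\infty(\overline\Omega)$. By the Banach–Steinhaus theorem they are unbounded at every point of a residual set. Finally, $\|p^{2n}\|\eqsim\|m^{2n}\|$ by (2.2). ∎

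**Remark 4.4.** The coarse step enters these proofs only through the bound $\|L_HS_H^{-1}\|\lesssim1$. This bound also holds when $S_H$ is formed with the stable pair $\mathbf U_h\times Q_H$. Both results thus remain true when the displacement is always computed on the fine mesh.

**Remark 4.5.** The mesh sequence is prescribed, and we do not claim that a particular error estimator generates it. The constants $N$ and $\theta_0$ depend on $\mu,\lambda,\alpha,c$. The Taylor–Hood variant of [5] and the three-dimensional case are not covered.

## 5. Stability on changing meshes

### 5.1. Sufficiently large time steps

Let $H^1_\sigma$ denote the functions in $H^1(\Omega)$ that vanish on $\Gamma^\sigma$. We consider two alternative assumptions, each with the boundary conditions of Section 1.1.

- $(\mathrm E_\beta)$, for some $\beta\in(0,1]$: the solution operator of linear elasticity is bounded from $L^2$ to $H^{1+\beta}$.
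- $(\mathrm D)$: the solution operator of the Poisson problem in $H^1_\sigma$ is bounded from $L^2$ to $H^2$.

**Theorem 5.1.** *Let the meshes $\mathcal T_n$ be uniformly shape regular, with diameters at most $H$, and otherwise arbitrary. There is a constant $\theta_1$ such that, for every $J\ge1$,*

$$\sum_{n=1}^J\|p^n\|^2\lesssim K^{-2}\sum_{n=1}^J\|f^n\|^2\tag{5.1}$$

*in each of the following cases:*

1. *$(\mathrm E_\beta)$ holds and $\tau K\ge\theta_1H^{2\beta}$;*
2. *$(\mathrm D)$ holds and $\tau K\ge\theta_1H^{\min\{s+1,2\}}$.*

*Proof.* Put $p^0=0$ and $G_n=\|\nabla_np^n\|$. The norm $\|\nabla_hq\|$ is equivalent to the broken $H^1$ seminorm with jumps weighted by inverse edge lengths, including the traces on $\Gamma^\sigma$ [21]. Nodal averaging [13] therefore provides $\tilde p^n\in H^1_\sigma$ with

$$H^{-1}\|p^n-\tilde p^n\|+\|\tilde p^n\|_{1,\Omega}\lesssim G_n.\tag{5.2}$$

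In particular, $\|p^n\|\lesssim G_n$. Testing (1.3) with $p^n$ gives

$$(m^n-m^{n-1},p^n)+\tau KG_n^2=\tau(f^n,p^n).\tag{5.3}$$

*Case 1.* Let $S$ be the continuous counterpart of $S_h$. For a given $p$, let $e_h(p)$ be the Galerkin error of the pair $(\mathbf u,p_T)$ in (1.2). That system is symmetric once its second equation is divided by $\lambda$. Galerkin orthogonality then gives
$$|((S-S_h)p,p')|\lesssim\|e_h(p)\|_{H^1\times L^2}\,\|e_h(p')\|_{H^1\times L^2}.$$
A pressure $\tilde p\in H^1_\sigma$ acts as the body force $-\alpha\nabla\tilde p$. Thus $(\mathrm E_\beta)$, quasi-optimality and (5.2) imply $\|e_h(p^n)\|_{H^1\times L^2}\lesssim H^\beta G_n$ on every mesh of the sequence. Since $m^n=S_np^n$, (5.3) becomes
$$\big(S(p^n-p^{n-1}),p^n\big)+\tau KG_n^2\le C\tau\|f^n\|G_n+CH^{2\beta}(G_n^2+G_{n-1}^2).$$
The first term has a nonnegative sum over $n\le J$. For large $\theta_1$ the last term is absorbed, and (5.1) follows.

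*Case 2.* As in [14], we test with the inverse Laplacian of the content. Let $\phi^n\in H^1_\sigma$ solve the Poisson problem with datum $m^n$, so that $\|\phi^n\|_{2,\Omega}\lesssim\|m^n\|$. The commuting property of $I_n$ gives
$$(L_np^n,\phi^n)=(\nabla_np^n,\nabla\phi^n)=(p^n,m^n)+\big(\nabla_np^n,(I-I_n)\nabla\phi^n\big).$$
The last term is $O(HG_n\|m^n\|)$. From (5.3) and (2.2) we also have
$$G_n\lesssim(\tau K)^{-1/2}\|m^{n-1}\|+K^{-1}\|f^n\|.$$
Now test (1.3) with $\Pi_n\phi^n$ and use $\|(I-\Pi_n)\phi^n\|\lesssim H^{\min\{s+1,2\}}\|m^n\|$. This yields

$$
\begin{aligned}
&\big(\nabla(\phi^n-\phi^{n-1}),\nabla\phi^n\big)+\tau K(p^n,m^n)\\
&\qquad\le C\big(H^{\min\{s+1,2\}}+H\sqrt{\tau K}\big)\|m^{n-1}\|\,\|m^n\|+C\tau\|f^n\|\,\|m^n\| .
\end{aligned}
$$

The first term again has a nonnegative sum, and $(p^n,m^n)\eqsim\|m^n\|^2\eqsim\|p^n\|^2$. Summing and absorbing for large $\theta_1$ proves (5.1). ∎

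**Remark 5.2.** Under $(\mathrm E_1)$, or under $(\mathrm D)$ with $s\ge1$, estimate (5.1) holds for $\tau K\ge\theta_1H^2$. By Corollary 4.3 it fails for $\tau K=\theta H^2$ with $\theta\le\theta_0$. In these cases the threshold is determined up to a constant factor. By reflection, $(\mathrm D)$ holds on the unit square when $\Gamma^u$ consists of two opposite sides, which is the configuration tested in [5]. For $s=0$ on this square, we obtain instability at the scale $H^2$ and stability for $\tau K\ge\theta_1H$. The exact threshold in that case remains open.

### 5.2. A fixed total pressure space

The analysis of [5] allows different spaces for the two pressures. With the usual energy argument, this freedom gives a remedy that needs no restriction on the time step.

**Proposition 5.3.** *Suppose that (1.2) is posed in one Stokes-stable pair for all steps, while the mesh in (1.3) changes arbitrarily. Then, for all $\tau,K>0$,*
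$$\|p^n\|\lesssim\tau\sum_{j=1}^n\|f^j\| .$$

*Proof.* The fixed pair defines a single operator $S_*$ on $L^2(\Omega)$ that satisfies (2.1) and (2.2), and $m^n=S_*p^n$ for all $n$. With $\|p\|_*^2=(S_*p,p)$, identity (5.3) gives $\|p^n\|_*\le\|p^{n-1}\|_*+C\tau\|f^n\|$. Summation completes the proof. ∎

This variant still conserves mass on each triangle of the current flow mesh. When the fixed pair is $\mathbf U_h\times Q_h$, it differs from the unstable scheme of Remark 4.4 only in that the total pressure is not coarsened.
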